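# Exactly 2d Continuous, Target-Independent Inner Functions Are Needed for Convergent Neural Network Interpolation on the d-Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin, Zeng and Xu interpolate scattered data on $\mathbb S^d$ by a sigmoidal network whose neurons share one discontinuous inner function. We determine how many inner functions are needed if they must be continuous and may depend on the nodes but not on the target. The answer is $2d$, on the sphere and on every closed connected smooth $d$-manifold. With $2d$ inner functions, any $n$ nodes can be interpolated with error $C\omega(f,h_X)$, whatever the mesh ratio. This takes $O(n)$ neurons for the logistic, ramp and similar activations, and $O(n^{1+1/d})$ for an arbitrary bounded sigmoidal one. With $2d-1$ inner functions, some 1-Lipschitz target stays at a fixed positive distance from all superpositions with bounded outer functions. The obstruction is global: on every proper compact subset, $2d-1$ inner functions reach any prescribed accuracy on the 1-Lipschitz functions.

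**Keywords** Spherical neural network · Exact interpolation · Error estimate · Kolmogorov superposition · Symmetric product

**Mathematics Subject Classification** 41A05 · 41A25 · 41A63 · 26B40 · 55S15

## 1 Introduction

Measurements in geodesy and meteorology often cover a whole sphere at irregularly placed sites. The classical interpolants for such data are spherical harmonics [22] and spherical radial basis functions [7, 15]. Spherical neural networks (SNNs) instead pass the point through scalar inner functions and then apply univariate neurons:

$$N(x)=\sum_{j=1}^{k}\sum_{i}c_{ij}\,\sigma\big(a_{ij}g_j(x)+b_{ij}\big).\tag{1}$$

Building on [11], Lin, Zeng and Xu [12] took $k=1$ and a bounded sigmoidal $\sigma$. For a set $X$ of $n$ nodes, with mesh norm $h_X$ and mesh ratio $\tau_X$, they obtained an exact interpolant with error $C\tau_X^d\,\omega(f,h_X)$.

Their inner function depends on $X$ and is defined piecewise, so it has jumps. This cannot be avoided. By the Borsuk–Ulam theorem, any $d$ continuous functions on $\mathbb S^d$ agree at some antipodal pair. We study what continuity costs.

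**Problem.** Find the least $k$ for which there is a constant $C$ with the following property. For every finite $X\subset\mathbb S^d$ there are continuous $g_1,\dots,g_k$, independent of the target, such that every $f\in C(\mathbb S^d)$ has an interpolant (1) on $X$ with

$$\|f-N\|_\infty\le C\,\omega(f,h_X).\tag{2}$$

The closest earlier work concerns Kolmogorov's superposition theorem [9]. Ostrand [16] showed that $2d+1$ continuous inner functions represent every continuous function on a $d$-dimensional compact metric space. Sternfeld [20] proved that this number is necessary for exact representation when $d\ge2$; see also [5]. His theorem does not cover approximation with inner functions that change with the accuracy. The approximate constructions in [10, 19] let the number of inner functions grow with the accuracy. The rates in [18] rest on a discontinuous inner function. To our knowledge, the published results leave the answer between $d+1$ and $2d+1$.

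We prove that the answer is $2d$, on the sphere and on every closed connected smooth $d$-manifold.

- Theorem 1 gives (2) with $2d$ inner functions for every bounded sigmoidal $\sigma$. For the usual continuous sigmoids it needs only $O(n)$ neurons.
- Theorem 2 shows that with $2d-1$ continuous inner functions the worst-case error on 1-Lipschitz targets is bounded below by a positive constant, however many neurons are used.
- Theorem 3 shows that this lower bound disappears once an arbitrarily small ball is removed.

On $\mathbb S^2$, for example, three continuous inner functions suffice for approximation outside any polar cap, but the whole globe needs four.

The lower bound comes from a Steenrod operation on symmetric products. Our computation of this operation works only when the dimension is a power of two. A construction that raises the dimension by one, at the price of two inner functions, then carries the bound to all dimensions.

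Section 2 contains preliminaries. Section 3 constructs the interpolant and estimates its error. Section 4 proves the lower estimate, and Sect. 5 treats proper subsets.

## 2 Preliminaries

Throughout, $M$ is a closed connected smooth Riemannian manifold of dimension $d\ge1$. The main example is $\mathbb S^d$. Put

$$h_X=\max_{x\in M}\operatorname{dist}(x,X),\qquad \omega(f,t)=\sup_{\operatorname{dist}(x,y)\le t}|f(x)-f(y)|.$$

Then $\omega(f,\lambda t)\le(1+\lambda)\omega(f,t)$. Finite-dimensional spaces carry the maximum norm. The letter $C$ denotes constants independent of $X$, $f$ and the scale $h$.

A function $\sigma$ is *sigmoidal* if $\sigma(t)\to1$ as $t\to+\infty$ and $\sigma(t)\to0$ as $t\to-\infty$. We call it *regular* if it is the ramp $\min\{1,\max\{0,t\}\}$, or if it is $C^\infty$ and not a polynomial on some open interval. A constant counts as one neuron, with inner weight zero.

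The first lemma is a form of the univariate argument of [12, 13].

**Lemma 1** *Let $\sigma$ be bounded and sigmoidal, and let $t_1<\dots<t_r$. There is a linear map $y\mapsto S_y$ from $\mathbb R^r$ into the span of $r$ fixed neurons such that $S_y(t_i)=y_i$ for all $i$, and*

$$|S_y(t)-y_i|\le(4\|\sigma\|_\infty+2)\max_l|y_{l+1}-y_l|$$

*whenever $t_i$ is a node nearest to $t$.*

*Proof* Put $\tau_l=(t_l+t_{l+1})/2$ and $S_y(t)=c_0+\sum_{l<r}c_l\sigma(A(t-\tau_l))$. Subtracting consecutive interpolation conditions gives a linear system for $c_1,\dots,c_{r-1}$. Its matrix tends to the identity as $A\to\infty$. For large $A$ it is therefore uniquely solvable, with $|c_l|\le2\max_i|y_{i+1}-y_i|$.

Let $\delta$ be the smallest gap between nodes. At most one $l$ satisfies $|t-\tau_l|<\delta/2$. For every other $l$, the points $t$ and $t_i$ lie on the same side of $\tau_l$, at distance at least $\delta/2$. Hence, for large $A$,

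$$\sum_l|\sigma(A(t-\tau_l))-\sigma(A(t_i-\tau_l))|\le2\|\sigma\|_\infty+1.\qquad\square$$

Next we cover the complement of a ball by $d$ families of thin tubes. The shifted grids go back to [9, 16]. Passing to the trajectories of a nonvanishing gradient field is a familiar device; compare [8].

**Lemma 2** *Let $B\subset M$ be a closed coordinate ball and $M_0=M\setminus\operatorname{int}B$. There is a continuous injection $(p,u):M_0\to\mathbb R^q\times[0,1]$ with the following property. For every $0<h\le1/2$, the set $p(M_0)$ is covered by at most $Ch^{1-d}$ open cubes of side $h$ such that*

1. *the cubes fall into $d$ families, each consisting of pairwise disjoint cubes;*
2. *for each cube $Q$ there is a $C$-Lipschitz curve $\theta_Q:[0,1]\to M$ with $\operatorname{dist}(x,\theta_Q(u(x)))\le Ch$ whenever $p(x)\in Q$.*

*Proof* Take a Morse function $u:M\to[0,1]$. Since $M$ is connected, we may compose it with a diffeomorphism so that all its critical points lie in $\operatorname{int}B$. Along the flow of $\nabla u/|\nabla u|^2$, the function $u$ grows at unit speed. So the trajectory through any point of $M_0$ enters $\operatorname{int}B$ in both directions.

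Thicken such a trajectory segment to an embedded flow box

$$\Theta:\{y\in\mathbb R^{d-1}:|y|\le1\}\times[a,b]\to M,\qquad u(\Theta(y,t))=t,$$

with both ends in $\operatorname{int}B$. Finitely many such boxes have cores $\{|y|<1/2,\ a<t<b\}$ that cover $M_0$.

Fix a smooth function $\beta$, compactly supported in $|y|<1$ and equal to 1 for $|y|\le1/2$. Put $p_\Theta=\beta(y)\,(1,y)$ in the box and $p_\Theta=0$ elsewhere. Let $p$ list all the $p_\Theta$. Near $M_0$ this map is smooth and locally constant along trajectories. Hence $p(M_0)$ lies in a finite union of Lipschitz images of $(d-1)$-dimensional cubes.

Let $x=\Theta(y,t)\in M_0$ lie in a core, and let $x'\in M_0$ satisfy $|p(x')-p(x)|\le h$. Then $x'$ lies in the same box, and $x'=\Theta(y',u(x'))$ with $|y'-y|\le2h$. Letting $h\to0$ proves injectivity. The same observation proves property 2 for any cube of side $h$ meeting $p(M_0)$: take $\theta_Q=\Theta(y,\cdot)$, extended by constants.

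Finally, choose $d$ independent random translates of the grid of side $h$. Almost surely, walls of different grids that are perpendicular to the same axis are disjoint. A point lying on a wall of every grid then has $d$ different coordinates in prescribed cosets of $h\mathbb Z$. The projection of $p(M_0)$ onto any $d$ coordinates has measure zero, so almost surely $p(M_0)$ contains no such point. The open cubes of the $d$ grids therefore cover $p(M_0)$, and at most $Ch^{1-d}$ of them meet it. $\square$

A *configuration* is a pair $(A^+,A^-)$ of finite multisets of real numbers. Its *measure* is $\sum_{s\in A^+}\delta_s-\sum_{s\in A^-}\delta_s$. Its *value* under a vector-valued function $\phi$ is the integral of $\phi$ against this measure.

Sorting the points of each sign turns a continuous family of $k$-point configurations into $k$ continuous functions $g_j$. The value is then a superposition $\sum_j\pm\phi(g_j)$. An *idle pair* is a positive and a negative point at the same place. It can be moved without changing the measure.

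**Lemma 3** *Let $J$ be an interval, and let $\rho:J\to\mathbb R$ be continuous with a fixed point. Take a continuous family of $k$-point configurations in $J$ and add one idle pair. The enlarged family can be deformed continuously into the $\rho$-image of the given family together with an idle pair at any prescribed place. At each moment the measure differs from the initial one by at most $k$ terms $\pm(\delta_{\rho(s)}-\delta_s)$ with $s\in J$.*

*Proof* Label the points by sorting and treat them one at a time. To treat a positive point $s$, bring the idle pair to the fixed point of $\rho$. Move its negative member linearly to $s$, while keeping its positive member at the $\rho$-image of the negative one. At the end the positive member is at $\rho(s)$, and the negative member forms a new idle pair with the old point. For a negative point, interchange the signs. All these motions depend continuously on $s$. $\square$

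We shall often use Lemma 3 in the following setting. Let $\phi^0,\dots,\phi^R$ be bounded functions on $[0,1]$ that vanish at both endpoints. Put $\lambda_i(s)=i+s$ for even $i$, and $\lambda_i(s)=i+1-s$ for odd $i$. The *mirror layout* of the $\phi^i$ is the function $\phi$ given by

$$\phi(\lambda_i(s))=\phi^i(s)\quad(0\le i\le R),\qquad \phi=0\ \text{ outside }[0,R+1].\tag{3}$$

Reflection in the point $i+1$ sends $\lambda_i(s)$ to $\lambda_{i+1}(s)$. So Lemma 3 carries a $k$-point family from the cell $[i,i+1]$ to the next cell. During this move the value stays within $k\|\phi^{i+1}-\phi^i\|_\infty$ of its initial value.

## 3 Exact Interpolation and Error Estimate with 2d Inner Functions

**Theorem 1** *Let $\sigma$ be bounded and sigmoidal. There is a constant $C=C(M,\sigma)$ with the following property. For every set $X\subset M$ of $n$ points there are $g_1,\dots,g_{2d}\in C(M)$ and a linear map $f|_X\mapsto N_f$ into networks (1) such that*

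$$N_f|_X=f|_X,\qquad \|f-N_f\|_\infty\le C\,\omega(f,h_X)\qquad(f\in C(M)).$$

*The inner functions and the parameters $a_{ij},b_{ij}$ do not depend on $f$. The inner functions may be taken from any prescribed dense subset of $C(M)$. The number of neurons is at most $Cn$ if $\sigma$ is regular, and at most $Cn^{1+1/d}$ in general.*

*Proof* Put $h=\min\{h_X,1/2\}$ and $\omega=\omega(f,h_X)$. Since $n$ balls of radius $h_X$ cover $M$, we have $h^{-d}\le Cn$.

*Step 1: $d$ curves.* Fix a coordinate ball $B$ with centre $o$. Fix a Lipschitz map $\pi:M\to M$ that collapses $B$ to $o$ and maps $M\setminus B$ homeomorphically onto $M\setminus\{o\}$. A radial map in a slightly larger ball will do.

Apply Lemma 2, and let $Q_0,Q_1,\dots$ be the cubes of the $c$-th family. Joining the curves $\theta_{Q_l}$ by geodesics gives a $C$-Lipschitz curve $\widetilde\gamma_c:[0,L]\to M$ with

$$\widetilde\gamma_c(2l+t)=\theta_{Q_l}(t)\quad(0\le t\le1),\qquad 1\le L\le Ch^{1-d}.$$

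On the open set $U_c=\bigcup_lp^{-1}(Q_l)\setminus B$, define $\widetilde u_c(x)=2l+u(x)$ when $p(x)\in Q_l$.

The ball of radius $h$ about $o$ and the sets $\pi(U_1),\dots,\pi(U_d)$ cover $M$. Let $\psi_0,\psi_1,\dots,\psi_d$ be a subordinate partition of unity. Extend $\widetilde u_c\circ\pi^{-1}$ from $\operatorname{supp}\psi_c$ to a continuous function $u_c:M\to[0,L]$. Put $\gamma_c=\pi\circ\widetilde\gamma_c$, extended by constants outside $[0,L]$. Then

$$\operatorname{dist}\big(x,\gamma_c(u_c(x))\big)\le Ch\qquad(x\in\operatorname{supp}\psi_c,\ 1\le c\le d).\tag{4}$$

*Step 2: an approximate interpolant.* Let $\nu(z)$ be a node nearest to $z$, and put $f_0=f(\nu(o))$. Let $F_c$ be the piecewise linear function with knots $h\mathbb Z$ and values

$$F_c(lh)=f\big(\nu(\gamma_c(lh))\big)-f_0.$$

Define $\Phi_c(s)=h^{-1}\int_0^sF_c$. The oscillation of $f$ on $M$ is at most $C\omega/h$, so

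$$\|\Phi_c'\|_\infty\le C\omega/h^2,\qquad \omega(\Phi_c',h)\le C\omega/h.\tag{5}$$

The difference $\Phi_c(u_c+h\psi_c)-\Phi_c(u_c)$ equals $\psi_c$ times an average of $F_c$ over an interval of length at most $h$ starting at $u_c$. By (4), it differs from $\psi_c\,(f-f_0)$ by at most $C\omega$. Also $|\psi_0\,(f-f_0)|\le C\omega$. Summing over $c$ gives

$$\Big\|f-f_0-\sum_{c=1}^d\big[\Phi_c(u_c+h\psi_c)-\Phi_c(u_c)\big]\Big\|_\infty\le C\omega.\tag{6}$$

From the prescribed dense set, choose $g_{2c-1}$ and $g_{2c}$ within $h^2$ of $u_c+h\psi_c$ and $u_c$, respectively. We may require $g_1$ to be injective on $X$, since this condition is open and dense. By (5), the estimate (6) remains true with these inner functions. Their ranges lie in $J=[-1,L+1]$.

*Step 3: neurons.* We approximate each $\Phi_c$ on $J$ within $C\omega$, linearly in the data.

For arbitrary $\sigma$, apply Lemma 1 with nodes of spacing $h^2$. By (5) the error is at most $C\omega$, and the number of neurons is at most $Ch^{-d-1}$.

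For the ramp, use piecewise linear interpolation with spacing $h$. By (5) the error is at most $C\omega$, with $Ch^{-d}$ neurons.

For the other regular $\sigma$, Jackson's theorem [3, Ch. 7] gives a polynomial of degree $r\le Ch^{-d}$, linear in $\Phi_c$, with error at most $Ch\,\omega(\Phi_c',h)\le C\omega$. There is a point $b$ at which no derivative of $\sigma$ vanishes. As $\delta\to0$, finite differences of the $r+1$ neurons $\sigma(b+i\delta t)$, $0\le i\le r$, converge uniformly on $J$ to nonzero multiples of $1,t,\dots,t^r$; see [17, Sect. 3]. The coefficients of our polynomial are bounded by $\omega$ times a constant independent of $f$. Hence one choice of $\delta$ keeps the additional error below $\omega$ for all $f$.

*Step 4: exact interpolation.* We now have a network whose error is at most $C\omega$. Apply Lemma 1 to its $n$ residuals, placed at the distinct numbers $g_1(x)$, $x\in X$. This gives a correction $S(g_1)$ with $n$ neurons and uniform norm at most $C\omega$. Adding it makes the interpolation exact. $\square$

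The order of this estimate is optimal on 1-Lipschitz functions for any method that uses only the data, because $\pm\operatorname{dist}(\cdot,X)$ both vanish on $X$.

## 4 Lower Estimate for 2d−1 Inner Functions

We say that a compact metric space $Y$ has *property $P_k$* if the following holds. For every $r$, every continuous $F:Y\to\mathbb R^r$ and every $\varepsilon>0$, there are continuous $g_j:Y\to\mathbb R$ and bounded $\phi_j:\mathbb R\to\mathbb R^r$ with

$$\Big\|F-\sum_{j=1}^k\phi_j\circ g_j\Big\|_\infty\le\varepsilon .$$

Let $\Sigma Y$ be the suspension of $Y$, obtained from $Y\times[0,1]$ by collapsing each end to a point.

**Lemma 4** *If $Y$ has property $P_k$ with $k\ge1$, then $\Sigma Y$ has property $P_{k+2}$.*

*Proof* Regard $F$ as a map on $Y\times[0,1]$ that is constant on each end. Choose a partition $(t_l)$ of $[0,1]$ on whose intervals every $F(y,\cdot)$ varies by at most $\varepsilon$. Apply $P_k$ to the single vector-valued map $(F(\cdot,t_l))_l$.

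Rescale the $g_j$ so that their ranges lie in disjoint compact subintervals of $(0,1)$. For each $l$, the $k$ outer functions then merge into one bounded function $\phi_{t_l}$ on $[0,1]$, which we take to vanish at 0 and 1. For $t_l=0$ and $t_l=1$ we may take $\phi_{t_l}$ constant on $(0,1)$. Interpolating linearly in $t$ gives functions $\phi_t$ with

$$\Big|F(y,t)-\sum_j\phi_t(g_j(y))\Big|\le2\varepsilon .$$

Choose $R$ so large that $\phi_t$ and $F(\cdot,t)$ change by at most $\varepsilon$, in the uniform norm, on every interval of length $1/R$. Let $\phi$ be the mirror layout (3) of the functions $\phi^i=\phi_{i/R}$.

At $(y,i/R)$, place $k$ positive points $\lambda_i(g_j(y))$ and an idle pair at 0. Over $[i/R,(i+1)/R]$, use the deformation of Lemma 3 from cell $i$ to cell $i+1$. The value of this family of $(k+2)$-point configurations is within $(k+3)\varepsilon$ of $F$.

It remains to make the family constant on the two ends. The function $\phi$ is constant inside the first cell and inside the last cell. There we may slide all $k$ points to the midpoint of the cell without changing the value. Insert these slides at the beginning of the first time interval and at the end of the last one. The family then descends to $\Sigma Y$, and sorting gives the required $k+2$ inner functions. $\square$

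Write $SP^mY=Y^m/\mathfrak S_m$ for the space of $m$-point multisets in $Y$. By the Dold–Thom theorem [4], $SP^\infty\mathbb S^D$ is a $K(\mathbb Z,D)$. Let $\iota$ be its fundamental class, restricted to $SP^m\mathbb S^D$. Under the union of multisets, $\iota$ pulls back to $\iota\times1+1\times\iota$.

Write $Sq^{-1}=\sum_i\chi(Sq^i)$ for the inverse of the total Steenrod square. Wu's formula [14, §11] implies that, on a closed manifold $Z$ with total Stiefel–Whitney class $w(Z)$,

$$\langle Sq^{-1}\alpha,[Z]\rangle=\langle w(Z)^{-1}\alpha,[Z]\rangle\qquad(\alpha\in H^*(Z;\mathbb F_2)).\tag{7}$$

**Lemma 5** *If $D\ge2$ and $m$ are powers of two, then $\chi(Sq^{(m-1)D})\,\iota\ne0$ in $H^{mD}(SP^m\mathbb S^D;\mathbb F_2)$.*

*Proof* For a compact complex manifold $Z$ with total Chern class $c(Z)$, and an integral class $\alpha$ of positive even degree, put

$$I(Z,\alpha)=\int_Z\alpha\,c(Z)^{-1}\pmod 2 .$$

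Let $\widetilde Z$ be the blow-up of $Z\times Z$ along the diagonal. Let $E=\mathbb P(TZ)$ be the exceptional divisor and $e$ its class. Interchanging the factors gives a double cover $q:\widetilde Z\to Z^{[2]}$ of a compact complex manifold, ramified along $E$.

*Claim.* Suppose that $r=\dim_{\mathbb C}Z$ is a power of two. Suppose that an integral class $\alpha'$ on $Z^{[2]}$ satisfies $q^*\alpha'=\alpha_1+\alpha_2$, where subscripts denote pull-backs from the two factors. Then $I(Z^{[2]},\alpha')=I(Z,\alpha)$.

Let $t_1,\dots,t_r$ be the Chern roots of $TZ$, pulled back from the first factor. The formulas for a blow-up [6, §15.4] and for a ramified double cover give

$$c(\widetilde Z)=c(Z)_2\,(1+e)\prod_i(1+t_i-e),\qquad q^*c(Z^{[2]})=c(\widetilde Z)\,\frac{1+2e}{1+e}.$$

Since $q$ has degree two and $q^*c(Z^{[2]})$ is invariant under the interchange, we have the integer identity

$$\int_{Z^{[2]}}\alpha'\,c(Z^{[2]})^{-1}=\int_{\widetilde Z}\alpha_1\,q^*c(Z^{[2]})^{-1}.$$

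From now on we work modulo 2. Put $H(e)=\prod_i(1+t_i+e)^{-1}$ and split off its constant term. This gives

$$I(Z^{[2]},\alpha')=I(Z,\alpha)\int_Zc(Z)^{-1}+\int_E\alpha\,c(Z)^{-1}\,\frac{H(e)-H(0)}{e}.\tag{8}$$

The first term vanishes, by (7) applied to the class 1.

Let $h_j$ be the complete homogeneous symmetric polynomial of degree $j$. Integration over the fibres of $E\to Z$ sends $e^{r-1+j}$ to $h_j(t_1,\dots,t_r)$ and kills lower powers of $e$. Equivalently, it sends a series $G(e)$ to the coefficient of $e^{-1}$ in $G(e)/\prod_i(e+t_i)$, expanded in powers of the $t_i$. The term $H(0)/e$ contributes nothing to this coefficient.

Now $(e+t)(1+e+t)=(e+e^2)+(t+t^2)$. Put $s_i=t_i+t_i^2$. The fibre integral of $(H(e)-H(0))/e$ is therefore

$$[e^{-1}]\,\frac1{e\prod_i(e+e^2+s_i)}=\sum_{j\ge0}h_j(s)\,[e^{r+j}](1+e)^{-(r+j)}=\sum_{j\ge0}\binom{2(r+j)-1}{r+j}h_j(s).$$

The number $\binom{2l-1}{l}$ is odd exactly when $l$ is a power of two. Since $r$ is a power of two, only $j=0$ and certain $j\ge r$ remain. The terms with $j\ge r$ have complex degree at least $r$, so they vanish after multiplication by $\alpha$. The second term in (8) thus equals $I(Z,\alpha)$, which proves the claim.

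Start with $Z_0=\mathbb{CP}^{D/2}$ and a map $\zeta_0:Z_0\to\mathbb S^D$ of degree one. Define $Z_{l+1}=Z_l^{[2]}$, and let

$$\zeta_{l+1}:Z_{l+1}\to SP^2Z_l\to SP^{2^{l+1}}\mathbb S^D$$

take the union of the two images under $\zeta_l$. We have $I(Z_0,\zeta_0^*\iota)=1$, and every $\dim_{\mathbb C}Z_l=2^{l-1}D$ is a power of two. The claim gives $I(Z_l,\zeta_l^*\iota)=1$ for all $l$.

Take $2^l=m$. Since $w(Z_l)$ is the reduction of $c(Z_l)$, formula (7) shows that $\zeta_l^*\chi(Sq^{(m-1)D})\iota\ne0$. $\square$

By a *closed pseudomanifold* of dimension $D$ we mean a compact $D$-dimensional polyhedron that is a $D$-manifold without boundary outside a subpolyhedron of codimension at least two. It has a fundamental class modulo 2.

**Lemma 6** *If $D\ge2$ is a power of two, then no closed pseudomanifold $Y$ of dimension $D$ has property $P_{2D-1}$.*

*Proof* Put $m=D$ and $W=SP^mY$. Multisets with a repeated point form a subset of codimension $D\ge2$. Hence $W$ and $SP^m\mathbb S^D$ are closed pseudomanifolds. The top homology of the latter is generated by its fundamental class, because its regular part is connected.

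Collapse the complement of a small ball in the regular part of $Y$ to obtain a map $Y\to\mathbb S^D$. The induced map $W\to SP^m\mathbb S^D$ is a homeomorphism over an open set, so it preserves fundamental classes. By Lemma 5, there is a class $\alpha\in H^D(W;\mathbb F_2)$ with

$$\chi(Sq^{(m-1)D})\,\alpha\ne0.\tag{9}$$

Embed $Y$ in a Euclidean space, and let $F:Y\to\mathbb R^r$ list the monomials of degree at most $2m$. The map $A\mapsto\sum_{y\in A}F(y)$ embeds $W$ in $\mathbb R^r$, and we identify $W$ with its image. Since $W$ is a polyhedron, it is a retract of its $\delta$-neighbourhood for some $\delta>0$.

Suppose that $P_{2D-1}$ holds, and apply it to $F$ with $\varepsilon<\delta/(2m)$. Define a continuous map

$$G:W\to\mathbb R^T,\qquad T=m(2D-1),$$

by listing, for each $j$, the $m$ numbers $g_j(y)$, $y\in A$, in increasing order. This sorting map is used for linear $g_j$ in [1]. If $G(A)=G(A')$, then $\sum_j\phi_j\circ g_j$ has the same sum over $A$ as over $A'$. So every fibre of $G$ has diameter at most $2m\varepsilon<\delta$.

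We now use the standard argument for maps with small fibres. Cover $G(W)$ by finitely many open sets whose preimages are nonempty and have diameter less than $\delta$. Choose one point in each preimage, and combine these points by a partition of unity. The resulting map $V$ satisfies $|V(G(A))-A|<\delta$. Composing $V$ with the retraction gives a map $V':U\to W$ on a compact polyhedral neighbourhood $U$ of $G(W)$, with $V'\circ G$ homotopic to the identity. In particular, $\alpha$ is the pull-back of a class on $U$.

By a theorem of Thom [21], $\chi(Sq^i)$ vanishes on $H^D(U;\mathbb F_2)$ for every compact polyhedron $U\subset\mathbb R^T$ when $2i+D\ge T$. Indeed, under Alexander duality it is the transpose of $Sq^i$ on $\widetilde H^{T-D-i-1}(\mathbb S^T\setminus U;\mathbb F_2)$, and this degree is less than $i$.

For $i=(m-1)D$ and $m=D$, we have $2i+D=2D^2-D=T$. This contradicts (9). $\square$

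**Theorem 2** *There is a constant $c=c(M)>0$ with the following property. For any $g_1,\dots,g_{2d-1}\in C(M)$ there is a 1-Lipschitz function $f$ on $M$ such that*

$$\Big\|f-\sum_{j=1}^{2d-1}\phi_j\circ g_j\Big\|_\infty\ge c$$

*for all bounded functions $\phi_j:\mathbb R\to\mathbb R$.*

*Proof* Suppose not. Then for every $\varepsilon>0$ there is one tuple of $2d-1$ inner functions that approximates all 1-Lipschitz functions within $\varepsilon$. Lipschitz functions are dense in $C(M)$, so $M$ has property $P_{2d-1}$.

Choose a power of two $D\ge\max\{d,2\}$. Applying Lemma 4 $D-d$ times shows that $\Sigma^{D-d}M$ has property $P_{2D-1}$. But $M$ is triangulable, and this iterated suspension is a closed pseudomanifold of dimension $D$: its singular set is empty or has codimension $d+1\ge2$. This contradicts Lemma 6. $\square$

For bounded $\sigma$, every network (1) has bounded outer functions. For a 1-Lipschitz target, the right side of (2) is at most $Ch_X$, which can be made arbitrarily small. Theorems 1 and 2 therefore solve the Problem.

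**Corollary** *For every bounded sigmoidal $\sigma$, the least number of continuous, target-independent inner functions for which the interpolation estimate (2) holds is $2d$. This is true on $\mathbb S^d$ and on every closed connected smooth $d$-manifold.*

## 5 Approximation on Proper Subsets

The proof of Theorem 2 used the fundamental class of $M$. We now show that its conclusion fails on every smaller compact set.

**Theorem 3** *Let $\Omega\ne M$ be a compact subset of $M$, and let $\varepsilon>0$. There are $g_1,\dots,g_{2d-1}\in C(\Omega)$ such that every 1-Lipschitz function on $\Omega$ is within $\varepsilon$ of some $\sum_j\phi_j\circ g_j$ with continuous $\phi_j$.*

*Proof* We first prove a statement about products.

*Claim.* Let $K$ be a finite simplicial complex of dimension at most $\ell$. Let $F:K\times[0,1]\to\mathbb R^r$ be continuous, with oscillation at most $\varepsilon$ on $\Delta\times\{t\}$ for every simplex $\Delta$ and every $t$. Then there are a continuous family of configurations on $K\times[0,1]$, with $\ell+1$ positive and $\ell$ negative points, a compactly supported continuous $\phi:\mathbb R\to\mathbb R^r$, and a continuous $\Lambda:\mathbb R\to[0,1]$ such that

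- (a) the value under $\phi$ is within $C_\ell\varepsilon$ of $F$, where $C_\ell$ depends only on $\ell$;
- (b) $\Lambda$ pushes the measure at $(z,t)$ forward to $\delta_t$;
- (c) $\Lambda$ maps some interval $I_0$ homeomorphically onto $[0,1]$.

For $\ell=0$, let $v_0,v_1,\dots$ be the vertices. Assign the positive point $2i+t$ to $(v_i,t)$. Put $\phi(2i+t)=F(v_i,t)$, extend $\phi$ continuously, and let $\Lambda(s)=\operatorname{dist}(s,2\mathbb Z)$.

Suppose that the claim holds on the $(\ell-1)$-skeleton. After rescaling, a compact interval $J_0\subset(0,1)$ contains $I_0$, the support of $\phi$ and all points of the configurations.

For an $\ell$-simplex $\Delta$ with barycentre $z_\Delta$, choose a continuous $\phi_\Delta$ on $[0,1]$ that vanishes at the endpoints and equals $F(z_\Delta,\Lambda(\cdot))$ on $J_0$. By (b), the value under $\phi_\Delta$ is exactly $F(z_\Delta,t)$. On $\partial\Delta\times[0,1]$, the value under any convex combination of $\phi$ and $\phi_\Delta$ is therefore within $(C_{\ell-1}+1)\varepsilon$ of $F(z_\Delta,t)$.

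Choose such combinations $\phi^0=\phi,\phi^1,\dots,\phi^R=\phi_\Delta$, with consecutive ones at most $\varepsilon$ apart. Form the block

$$\phi^0,\dots,\phi^R,\phi^R,\dots,\phi^0 .$$

List the blocks of all $\ell$-simplices one after another. The new $\phi$ is the mirror layout (3) of this list. The new $\Lambda$ is defined by $\Lambda(\lambda_i(s))=\Lambda(s)$ for all $i$ and $0\le s\le1$. On the $(\ell-1)$-skeleton, keep the old family in the first cell and add an idle pair at 0.

We deform the family on $\partial\Delta\times[0,1]$ in four stages. The first three use Lemma 3, always with the same additional pair.

1. Bring the family to the first cell of the block of $\Delta$. Each earlier block is crossed by reflection in its midpoint, followed by reflection in its right endpoint. These reflections preserve $\phi$ on the intervals concerned, so the value does not change.
2. Move the family one cell at a time to the first cell carrying $\phi_\Delta$.
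3. In the coordinate of that cell, apply $\rho=(\Lambda|_{I_0})^{-1}\circ\Lambda$ on $J_0$. This map fixes $I_0$ and preserves $\phi_\Delta$.
4. By (b), the configuration now consists of the point $(\Lambda|_{I_0})^{-1}(t)$ of that cell and of idle pairs. Slide the idle pairs linearly to 0.

Every map used preserves $\Lambda$, so (b) holds throughout. The value stays within $(C_{\ell-1}+2\ell)\varepsilon$ of $F(z_\Delta,t)$. The final configuration depends only on $t$. Regarding $\Delta$ as the cone over $\partial\Delta$, we may thus use the deformation to extend the family to $\Delta\times[0,1]$. This proves the claim.

Now choose a coordinate ball $B$ disjoint from $\Omega$, and apply Lemma 2. Up to additive constants, the 1-Lipschitz functions on $\Omega$ form a compact set. It is therefore enough to approximate one continuous map $F:\Omega\to\mathbb R^r$, which lists a finite net of that set.

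Write $F=\widetilde F\circ(p,u)$, with $\widetilde F$ uniformly continuous on $\mathbb R^q\times[0,1]$. Let $K$ be the nerve of the cover by cubes of side $h$. By property 1 of Lemma 2, $\dim K\le d-1$. Let $\kappa:\Omega\to K$ be given by a partition of unity. Let $b:K\to\mathbb R^q$ be affine on simplices and send each vertex to the centre of its cube. Then $|b\circ\kappa-p|\le h$, and $b$ maps each simplex to a set of diameter at most $h$.

Apply the claim with $\ell=d-1$ to $(z,t)\mapsto\widetilde F(b(z),t)$. Compose the resulting family with $(\kappa,u)$ and sort. This gives $2d-1$ continuous inner functions and continuous outer functions $\pm\phi$. The error tends to zero as $h\to0$. $\square$

By Lemma 1, the outer functions in Theorem 3 can be replaced by networks with any bounded sigmoidal activation. Thus $2d-1$ continuous inner functions reach every accuracy on the 1-Lipschitz functions of a compact set $\Omega\subset\mathbb S^d$ if and only if $\Omega\neq\mathbb S^d$.

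The neuron counts in Theorem 1 refer to the layer displayed in (1). As in [12], they do not include the cost of evaluating the inner functions. The constant in Theorem 2 is not explicit. We also leave open whether $O(n)$ neurons suffice in Theorem 1 for every bounded sigmoidal function; activation-independent estimates of that order in one variable are classical [2].
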